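# More Search, Less Exploration: Tower Lower Bounds for BAMCP on a Bernoulli Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-adaptive Monte-Carlo planning (BAMCP) is designed to explore by computing the value of information. We bound from below the number of simulations this takes in a bandit with one known arm and one Beta–Bernoulli arm. Our results hold for a large effective horizon $H=1/(1-\gamma)$, uniform rollouts, a fresh tree at each step, a sufficiently fine truncation, and an exploration constant $c\in[H,H^{10}]$. We exhibit beliefs at which exploring is Bayes-optimal, yet with high probability BAMCP declines to explore at every budget from $H^3$ up to a tower of exponentials of height $\Omega(\sqrt H)$. The failure also holds on average. Under the uniform prior, the Bayes regret is at least $H/\mathrm{polylog}\,H$ at every budget from $H^2\,\mathrm{polylog}\,H$ up to a tower of polylogarithmic height. In contrast, for $c\ge H^2$, a slightly *smaller* budget gives polylogarithmic regret, because Monte-Carlo error then supplies the exploration.

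## 1 Introduction

A Bayes-optimal agent accepts a low immediate reward when the resulting information is worth more. Guez, Silver and Dayan [5] proposed BAMCP as a practical way to make this calculation. It runs UCT [8] over future histories, and draws one model from the posterior for each simulation. Their guarantee is asymptotic. They note that specially constructed environments can mislead UCT, and they validate BAMCP against Gittins indices on a bandit with one known arm and one Bernoulli arm.

One might therefore hope for a useful finite-budget guarantee under standard priors. We show that, for exploration constants of the size suggested by their theorem, this hope fails on the validation problem itself.

The obstacle is that information may pay only after many observations, each of which looks like a mistake when it is made. UCT eventually gives an apparently inferior action only logarithmically many visits. Each further observation then costs a further exponential.

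Under the assumptions listed in the abstract, we prove three results.

1. At suitable Beta beliefs, BAMCP chooses the wrong action up to a budget that is a tower of height $\Omega(\sqrt H)$ (Theorem 1).
2. Under the uniform prior, its Bayes regret is nearly linear in $H$ from a budget of $H^2\log^{25}H$ up to a tower of polylogarithmic height (Theorem 2).
3. If $c\ge H^2$, a budget of $H^2/\log^6H$ gives polylogarithmic Bayes regret (Theorem 3).

Thus multiplying the budget by a polylogarithmic factor can turn a nearly optimal agent into one whose regret is within logarithmic factors of the worst possible.

## 2 Bayesian RL in a One-Armed Bandit

The *safe* action $\mathsf s$ pays $1/2$. The *risky* action $\mathsf x$ pays $1$ with unknown probability $p$, and $0$ otherwise. This is the problem in Figure S1 of [5]. Rewards are discounted by $\gamma$, and we write
$$H=\frac1{1-\gamma},\qquad L=\log H .$$

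A belief $\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta\ge1$ has *strength* $M=\alpha+\beta$ and *deficit* $m=\beta-\alpha$. Its mean is $\mu=\alpha/M$, so the immediate expected cost of a risky pull is
$$\Delta=\tfrac12-\mu=\frac m{2M}.$$

The Bayes-optimal policy is given by the Gittins index [4]. For a horizon of $D$ steps, dynamic programming over success and failure counts finds an optimal policy in time polynomial in $D$.

The *Bayes regret* of an agent that receives rewards $r_0,r_1,\dots$ is
$$\mathrm{Reg}=\mathbb E\sum_{t\ge0}\gamma^t\big(\max(p,\tfrac12)-r_t\big),\qquad p\sim\mathrm{Uniform}[0,1].$$
Every agent has $\mathrm{Reg}\le H$.

Throughout, $C$ and $\kappa$ are positive absolute constants that may change from line to line. Asymptotic notation refers to $H\to\infty$ and is uniform in the other parameters.

## 3 A Lower Bound for BAMCP

### 3.1 Algorithm Description

We analyse Algorithm 1 of [5] with uniform rollouts. A search performs $N$ simulations, starting from an empty tree of histories. Each simulation draws $p$ from the root belief and lasts $D=\min\{d:\gamma^d<\epsilon\}$ steps, where $\epsilon$ is the numerical precision. (The printed pseudocode does not advance the depth counter when it creates a node. We count that step like any other.)

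At a node visited $n\ge1$ times, the simulation takes an untried action if there is one. Otherwise it maximises
$$Q(a)+c\sqrt{\log n/n_a},$$
where $n_a$ is the count of action $a$ and $Q(a)$ is its mean return. Ties are broken by any fixed rule. The first unvisited node is added to the tree, and all actions from that node onwards are uniformly random.

The search returns the root action with the larger $Q$. The BAMCP *agent* executes that action, updates its belief and starts a new search.

We assume $H\le c\le H^{10}$. The convergence theorem of [5] suggests $c>H$.

### 3.2 Exploration as a Chain

Informally, the argument runs as follows. At deficit $m$, more than $m$ risky pulls are needed before the risky arm can look better. If each such pull reduces a visit count from $n$ to about $\log n$, reaching a favourable belief takes a tower of simulations.

The difficulty is to show that counts really are reduced in this way. The safe action is also evaluated by a growing subtree, whose rollouts initially lose about $\Delta H/2$. That error is far larger than the gap $\Delta$ between the actions. Whichever subtree improves first attracts more visits and improves further, so the risky action could conceivably take over.

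We show that the safe action wins this race. A risky pull divides its visits between two observations, whereas a safe pull keeps them together. This factor of two is enough.

### 3.3 Theoretical Properties

Define $\mathrm{tow}_0(H)=H$ and $\mathrm{tow}_{k+1}(H)=2^{\mathrm{tow}_k(H)}$.

**Theorem 1.** *Let $H$ be sufficiently large and $H\le c\le H^{10}$. Suppose that the root belief and an integer $k$ satisfy*
$$m\ge L^{12},\qquad m^2/4\le M\le H,\qquad 1\le k\le m/4,$$
*and that $\epsilon\le H^{-4(k+4)}$. With probability at least $1-e^{-m}$, BAMCP prefers the safe action at every budget*
$$(H/\Delta)^2\le N\le \mathrm{tow}_k(H).$$
*If also $M\le\kappa H$, the risky action is the unique Bayes-optimal action, and the optimal value exceeds that of always playing safe by at least $\kappa H/\sqrt M$.*

Taking $m$ to be a small multiple of $\sqrt H$ and $M=m^2$ gives a tower of height $\Omega(\sqrt H)$. A tower of any fixed height needs only polynomially small $\epsilon$. All proofs are in the supplementary material.

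## 4 Related Work

The closest results are the tower lower bounds for UCT of Coquelin and Munos [2], repaired for bounded rewards by Orseau and Munos [10]. They use a deterministic chain in which a single best leaf is hidden behind exits with decreasing rewards. Their tower has height linear in the depth, so we do not improve the worst-case height. Our bound instead holds for a standard stochastic problem, and on average over its standard prior. The logarithmic recursion in Lemma 7 is their idea. In their chain, an exit reveals its exact value at once. Establishing a substitute for that property takes most of our proof.

Nguyen and Ramanujan [9] showed that more search can harm UCT in synthetic two-player games. Their theorem takes $c$ large relative to the budget, which forces breadth-first search. Our Theorem 3 also uses a large $c$ to keep the tree balanced, but there balanced search is the successful regime. Our lower bounds hold with $c$ independent of the budget.

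Schulze and Evans [11] found experimentally that BAMCP performs poorly in bandits with costly observations and in longer Double-loop tasks. De Vries et al. [3] observed that a larger budget slightly harmed a different Bayes-adaptive planner on one task, and suggested that planning noise had been aiding exploration. Theorems 2 and 3 prove an effect of this kind for BAMCP. The proof of Theorem 3 follows the concentration and anti-concentration pattern used to analyse Thompson sampling [14, 1].

Shah, Xie and Xu [12] identified a gap in the original analysis of UCT and proposed polynomial bonuses. We do not rely on any convergence theorem for UCT.

## 5 Performance Under the Uniform Prior

### 5.1 Large Budgets

The beliefs in Theorem 1 arise from an ordinary run of bad luck. An agent that reaches one stops collecting data.

**Theorem 2.** *Let $H$ be sufficiently large, $H\le c\le H^{10}$ and $N\ge H^2L^{25}$. Let $k\ge1$ be the least integer with $N\le\mathrm{tow}_k(H)$. If $k\le\sqrt H/10$ and $\epsilon\le H^{-4(k+4)}$, the BAMCP agent with $N$ simulations per step has*
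$$\mathrm{Reg}\ge\frac{\kappa H}{(L^{12}+k)^2}.$$

### 5.2 A Smaller Budget

A root sample $p$ shifts the return of its rollout by about $(p-\mu)H/2$. After $N$ simulations, the resulting error in $Q$ is about $H/\sqrt N$ posterior standard deviations. For $N$ near $H^2$, this is the scale on which Thompson sampling randomises.

**Theorem 3.** *Let $H$ be sufficiently large, $H^2\le c\le H^{10}$ and $\epsilon\le1/H$. The BAMCP agent with $N=\lfloor H^2/L^6\rfloor$ simulations per step has $\mathrm{Reg}=O(L^{12})$.*

Table 1 combines the two results for one setting of the parameters.

| Simulations per step | Bayes regret |
|---|---|
| $\lfloor H^2/L^6\rfloor$ | $O(L^{12})$ |
| from $H^2L^{25}$ to $\mathrm{tow}_{\lfloor L^{12}\rfloor}(H)$ | $\Omega(H/L^{24})$ |
| $\lfloor\mathrm{tow}_k(H)\rfloor$, with $L^{12}\le k\le\sqrt H/10$ | $\Omega(H/k^2)$ |

*Table 1: BAMCP with $c=H^2$ and $\epsilon\le H^{-\sqrt H}$. Above $H^2L^{25}$ simulations, polylogarithmic regret requires a tower of height at least $H^{1/2-o(1)}$.*

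## 6 Future Work

Our results are asymptotic in $H$, and the powers of $L$ are not optimised. They do not conflict with the experiments of [5], which use short horizons. We have not treated small exploration constants, learned rollouts, coarse truncation or reuse of the tree between steps. We also have no matching upper bound on the height of the tower.

The proof uses both the logarithmic bonus and the separate storage of histories that lead to the same belief. It would be useful to know whether changing either one gives a polynomial budget on this problem.

## 7 Conclusion

In the parameter range studied here, no fixed-height tower in $H$ bounds the budget after which BAMCP reliably selects the Gittins action. Under the uniform prior, the resulting regret is nearly linear over an enormous range of budgets. BAMCP has been advocated as a non-myopic alternative to Thompson sampling [6]. On this bandit, the budget at which we can prove that it explores well is one at which its sampling error imitates Thompson sampling.

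---

# Supplementary Material

## Two lemmas on simulated returns

Subtract $1/2$ from every reward. This changes no decision, and all returns now lie in $[-H/2,H/2]$.

A node $v$ has depth $|v|$, belief parameters $M_v,\mu_v,\Delta_v$, one safe child and two risky children. Write $N_v$ for its visit count and $I_v=n_{\mathsf s}-n_{\mathsf x}$ for its *imbalance*.

By Bayes' rule, a risky pull at $v$ succeeds with probability $\mu_v$, given all earlier simulated actions and outcomes. This is the root-sampling equivalence of [13] and [5, Lemma 1]. We may therefore give each node its own independent randomness, consisting of the trajectory of its first visit and the outcomes of its later risky pulls.

In this representation, the subtree at $v$, indexed by the number of visits to $v$, is itself a BAMCP search with horizon $D-|v|$. It is defined for every number of visits, whether or not the actual search makes that many. Disjoint subtrees are independent.

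The value of the uniform policy at $v$ is
$$U_v=-\tfrac12\Delta_vh_v,\qquad h_v=\sum_{t<D-|v|}\gamma^t .$$

Consider a simulation $u_0=v,u_1,\dots$ with return $R$. Its first $\tau$ steps are *in-tree*, where we include the step taken at the newly added node. Define
$$\Gamma=\sum_{t<\tau}\pm\tfrac12\gamma^t\Delta_{u_t},\qquad \Gamma'=-\sum_{t<\tau:\ a_t=\mathsf x}\gamma^t\Delta_{u_t}+\gamma^\tau U_{u_\tau},$$
with sign $+$ for safe actions and $-$ for risky ones. The next lemma is a pathwise form of the performance-difference identity [7].

**Lemma 1.** *Given the earlier simulations and the action at $v$, both $R-U_v-\Gamma$ and $R-\Gamma'$ are centred and sub-Gaussian with variance proxy $C(H+H^2/M_v)$.*

*Proof.* Telescoping gives
$$R-U_v=\sum_t\gamma^t(r_t+\gamma U_{u_{t+1}}-U_{u_t}).$$
Posterior means form a martingale, so the bracket has conditional mean $\pm\Delta_{u_t}/2$ given the action. In the rollout, these two values average to zero. Hence $R-U_v-\Gamma$ is a sum of martingale increments.

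The choice of a rollout action contributes an increment of range at most $\gamma^t/2$. The outcome of the $j$th risky pull contributes one of range at most $\gamma^t(1+H/(M_v+j))$. On every path, the squared ranges sum to at most $C(H+H^2/M_v)$. Hoeffding's lemma gives the claim.

For $R-\Gamma'$, replace the in-tree increments by the centred discounted rewards. ∎

Let $G_v(n)$ be the sum of $\Gamma$ over the first $n$ simulations from $v$. Let $G_a$ be $\gamma$ times the sum of $G_u(N_u)$ over the children $u$ reached by action $a$. Then
$$G_v(n)=\tfrac12\sum_{u}\gamma^{|u|-|v|}\Delta_uI_u=\tfrac12\Delta_vI_v+G_{\mathsf s}+G_{\mathsf x},\tag{1}$$
where the sum runs over the subtree at $v$, and
$$Q(v,\mathsf s)-Q(v,\mathsf x)=\Delta_v+\frac{G_{\mathsf s}}{n_{\mathsf s}}-\frac{G_{\mathsf x}}{n_{\mathsf x}}+e_{\mathsf s}-e_{\mathsf x}.\tag{2}$$
Here the *noise* $e_a$ is the average of $R-U_v-\Gamma$ over the simulations that begin with $a$.

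Call a tree *balanced* if $|I_u|\le1+L^{-3/2}N_u$ at every node. In a balanced tree, each child has at most $3/4$ of its parent's visits. A balanced tree with $n\le H^{80}$ visits therefore has depth $O(L)$, and $\sum_uN_u=O(Ln)$.

Balance alone does not make $G_v$ negligible, since up to $n$ nodes can have imbalance $\pm1$. We show that these terms cancel.

**Lemma 2.** *For each $\eta>0$ there are $M_\eta,\kappa_\eta>0$ such that the following holds for large $H$. Let $M_v\ge M_\eta$, $D-|v|\ge2H$ and $H\le n\le H^{80}$. Except with probability $e^{-\kappa_\eta n}$, if the tree at $v$ is balanced after $n$ visits, then*
$$|G_v(n)|\le n\big(\eta|\Delta_v|+CL^2/M_v\big).$$

*Proof.* Put $F_v(n)=\sum_u\gamma^{|u|-|v|}I_u$. In a balanced tree, $|\Delta_u-\Delta_v|=O(L/M_v)$. It therefore suffices to prove $|F_v(n)|\le2\eta n$.

*Searches of bounded size.* Fix an integer $A$. Call a node $w$ *bad* if $|F_w(j)|>A^{3/4}$ for some $j\le A$. We claim that, if $D-|w|\ge H$,
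$$\Pr(w\text{ is bad})\le2Ae^{-\sqrt A/2}+o(1)\quad\text{as }\min(H,M_w)\to\infty.\tag{3}$$

Generate $A$ simulations from $w$ using root samples $p_1,\dots,p_A$. Let $Z_i$ be the part of return $i$ earned after the first $A$ steps. Those later steps lie outside the tree, so the $Z_i$ are i.i.d. The following statements hold with probability $1-o(1)$.

- All outcomes in the first $A$ steps agree with independent Bernoulli$(\mu_w)$ variables that are independent of the $Z_i$. The natural coupling fails with probability at most $A^2\,\mathbb E|p_1-\mu_w|$.
- All differences $Z_i-Z_j$ are $o(H)$, since $\mathrm{Var}\,Z_1\le H^2\,\mathrm{Var}\,p_1+H$.
- Every nontrivial sum of the $Z_i$ with coefficients in $\{0,\pm1\}$ exceeds $A^2$ in absolute value. Indeed, given $p_i$, the variable $Z_i$ is a sum of independent bounded terms of variance at least $\gamma^{2t}/16$. By Berry–Esseen, it falls in any given interval of length $2A^2$ with probability $O(A^2/\sqrt H)$.

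Unequal positive action counts give bonuses that differ by at least $c/(2A^{3/2})$. The first $A$ steps of all simulations together contribute at most $A^2/2$ to any signed sum of returns. So, on the events above, the search agrees with the following idealised search.

At each node $u$, a fair sign $\sigma_u$ selects the first action. Afterwards, the less-tried action is taken. When the counts are equal, the action with the larger sum of $Z_i$ is taken, with ties going to the node's first action. Outcomes are given by the Bernoulli variables.

Condition on the $Z_i$ and those variables. In the idealised search, the set of simulations reaching $u$ depends only on the signs at strict ancestors of $u$. Reversing $\sigma_u$ reverses every action taken at $u$. Hence, after $j$ simulations, $I_u=\sigma_uJ_u$, where $J_u\in\{0,\pm1\}$ is determined by the ancestors' signs and $\sum_uJ_u^2\le A$. Reveal the signs in order of depth. Azuma's inequality and a union bound over $j$ give (3).

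*The whole tree.* We use a counting argument of Peierls type. Take $A\ge100$, and call a node *big* if $N_u>A$. In a balanced tree, every big node has two children with more than $A/6$ visits. The nodes with more than $A/6$ visits form a tree with at most $6n/A$ leaves. So there are at most $K=\lfloor6n/A\rfloor$ big nodes.

The big nodes form a subtree. Its *boundary*, the set of their children that are not big, has at most $3K$ nodes.

Put $\delta=\eta/6$ and $q=(64e)^{-1/\delta}$. Choose $A$, and then $M_\eta$ and $H$, large enough that the bound in (3) is at most $q$. There are at most $8^K$ subtrees rooted at $v$ with at most $K$ nodes, and we need only those of depth $O(L)$. For each one, the boundary nodes are bad independently. The probability that any of these subtrees has at least $\delta K$ bad boundary nodes is at most $8^K8^Kq^{\delta K}=e^{-K}$.

Outside that event, add the contributions of the big nodes, the good boundary subtrees and the bad boundary subtrees:
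$$|F_v(n)|\le K+3KA^{3/4}+\delta KA+L^{-3/2}\sum_uN_u .$$
This is at most $2\eta n$ for large $A$ and $H$. ∎

## Proof of Theorem 1

Assume the hypotheses of the theorem. Unsubscripted $M,m,\Delta$ refer to the root. Set
$$\eta=10^{-4},\qquad W=\lceil3HL\rceil,\qquad n_*=\Big\lfloor\frac{c^2}{\Delta^2L^6}\Big\rfloor,\qquad n_1=\lfloor c^8\rfloor .$$
Then $H^{-4}\le\gamma^W\le H^{-3}$, and so $D>(k+4)W$. Also $m\le2\sqrt H$, $L^{12}/(2H)\le\Delta\le2/m$ and $n_*\ge H^2$.

Let $\mathcal R$ be the set of nodes of depth at most $(k+3)W$ whose histories contain at most $m/2$ risky pulls. Then $|\mathcal R|\le e^{CmL}$, and $0.4\Delta\le\Delta_v\le1.5\Delta$ on $\mathcal R$.

**Lemma 3.** *With probability at least $1-e^{-m}$, every $v\in\mathcal R$ satisfies the following.*

- **(E1)** *For each action and each $j\ge1$, both errors in Lemma 1, averaged over the first $j$ uses of that action, have magnitude at most $L^{-4}H\sqrt{\log(j+1)/j}$.*
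- **(E2)** *For each $j\ge H$, the fraction of successes in the first $j$ risky pulls is within $1/L$ of $1/2$.*
- **(E3)** *For $H\le n\le n_1$, if the tree at $v$ is balanced after $n$ visits, then $|G_v(n)|\le\eta\Delta_vn/2$.*

*Proof.* Fix $v$. By Lemma 1, (E1) fails with probability at most $4\sum_{j\ge1}(j+1)^{-\kappa M/L^8}$, and $M/L^8\ge mL^4/4$. By Hoeffding's inequality, (E2) fails with probability at most $e^{-\kappa H/L^2}$. For (E3), apply Lemma 2 with $\eta/4$ and note that $L^2/M=o(\Delta)$. This fails with probability at most $e^{-\kappa H}$. All three exponents dominate $mL$, so a union bound over $\mathcal R$ completes the proof. ∎

We work on this event from now on, and the analysis of the search is deterministic. By (E1), the noise of an action is $o(\Delta)$ once its count is at least $\min(n_*,H^2/\Delta^2)/12$.

**Lemma 4.** *Suppose that $v$ and its descendants within $L^2$ levels lie in $\mathcal R$. Then the tree at $v$ is balanced throughout its first $n_*$ visits.*

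*Proof.* Use induction on the number of visits. While the tree is balanced, its depth is $O(L)$. So at every node, the terms of (2) other than the noise are $O(L\Delta)$. By (E1) and $c\ge H$, the noise of each action is at most $L^{-4}$ times its bonus.

Suppose that action $a$ is chosen at $u$ when $n_a>n_b\ge1$. Then $N_u\ge3$, and comparing the indices gives
$$\frac{1-L^{-4}}{\sqrt{n_b}}\le\frac{1+L^{-4}}{\sqrt{n_a}}+O(L\Delta/c).$$
Thus $(n_a-n_b)/n_a=O(L^{-4}+L\Delta\sqrt{n_*}/c)=O(L^{-2})$, and balance is preserved. Any other choice either reduces $|I_u|$ or makes it $1$. ∎

Lemma 4 has two consequences. First, counts never decrease. So at such a node, each action has been used at least $\min(n,n_*)/3$ times after $n\ge H$ visits.

Second, a risky child always has at most $3/4$ of its parent's visits. This follows from balance up to $n_*$ visits, and from (E2) afterwards. Hence there is $B=O(L)$ with the following property.

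> **(P)** Let $v$ have depth at most $(k+\frac32)W$ and at most $m/3$ risky pulls in its history. Each of the first $n_1$ simulations from $v$ makes at most $B$ in-tree risky pulls in its first $W$ steps.

The race between the two actions at $v$ is decided at the scale
$$n_0=\lambda c^2/\Delta_v^2,\qquad\lambda=\log(c^2/\Delta_v^2).$$
Note that $\lambda\ge2\log c$, $n_0/n_*=\Theta(L^7)$ and $L^3n_0\le c^4$.

**Lemma 5.** *Suppose that $v$ and its descendants within $L^{11}$ levels lie in $\mathcal R$. After $n$ visits to $v$, where $H\le n\le L^3n_0$, put $r=\sqrt{n/n_0}$ and $g=G_v(n)/(n\Delta_v)$. Then:*

1. *$n_{\mathsf x}\le n_0/4+1$;*
2. *$g\ge0.75r-\eta$;*
3. *$g\le1.8r+\eta$ if $r\le0.36$.*

*Proof.* A node with more than $n_*$ visits passes at least $n_*/3$ fewer to each child. So the tree has depth $O(L^{10})$ during the first $L^3n_0$ visits to $v$. Since $m\ge L^{12}$, all its nodes have $\Delta_u=(1+o(1))\Delta_v$.

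We prove the three claims for every node $u$ and count $n\ge H$ occurring in this search, using the units $n_0$ and $\Delta_v$ throughout. The proof is by induction on $n$.

*Base case.* For $n\le n_*$ we have $r=o(1)$, and the claims follow from Lemma 4 and (E3).

*Step case.* Let $n>n_*$. At any moment when $u$ has between $n_*/4$ and $n$ visits, write
$$z=\sqrt{n_{\mathsf s}/n_0},\qquad y=\sqrt{n_{\mathsf x}/n_0},\qquad g_a=\frac{G_a}{n_a\Delta_v},\qquad\theta=\sqrt{\frac{\log N_u}{\lambda}}=1+o(1).$$
By (2), the risky action is chosen only if
$$\theta\,(1/y-1/z)\ge1+g_{\mathsf s}-g_{\mathsf x}-o(1),\tag{4}$$
and the safe action is chosen only if
$$\theta\,(1/y-1/z)\le1+g_{\mathsf s}-g_{\mathsf x}+o(1).\tag{5}$$

The safe child has $n_{\mathsf s}$ or $n_{\mathsf s}-1$ visits. By (E2), each risky child has $(\frac12+o(1))n_{\mathsf x}$. All these counts lie in $[H,n)$. The induction hypothesis therefore gives
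$$g_{\mathsf s}\ge0.75z-\eta-O(z/H),\qquad g_{\mathsf s}\le1.8z+\eta\ \text{ if }z\le0.36.\tag{6}$$
If $y\le\frac12+o(1)$, then $y/\sqrt2<0.355$, and it also gives
$$(0.75-o(1))\frac y{\sqrt2}-\eta\ \le\ g_{\mathsf x}\ \le\ (1.8+o(1))\frac y{\sqrt2}+\eta .\tag{7}$$
In that range, (4) implies
$$\frac\theta y\ge1+\Big(\frac\theta z+0.75z\Big)-1.28y-3\eta.\tag{8}$$

*Claim 1.* A first violation requires a risky choice with $y=\frac12+o(1)$. The left side of (8) is then $2+o(1)$. The bracket is at least $\sqrt{3\theta}$, so the right side exceeds $2.08$. This is a contradiction.

*Claim 2.* Consider the moment of the most recent risky choice, when $u$ already had at least $n_*/4$ visits. Suppose that $1/y-1/z<0.9$ at that moment. Then $z<\bar z:=y/(1-0.9y)<1$. The bracket in (8) is decreasing on $(0,1]$, so we may replace $z$ by $\bar z$ there and obtain
$$0.9\,\theta\ge1-(1.28y-0.75\bar z)-3\eta .$$
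But with $w=1-0.9y$,
$$1.28y-0.75\bar z=\frac{2.03-1.28w-0.75/w}{0.9}\le\frac{2.03-2\sqrt{0.96}}{0.9}<0.08,$$
which is a contradiction.

That last risky pull changes $1/y$ by $o(1)$, and later visits only increase $z$. So after $n$ visits,
$$d:=1/y-1/z\ge0.9-o(1).$$

At this time, put $\phi=z/r$ and $\psi=y/r$, so that $\phi^2+\psi^2=1$ and $\phi\ge\psi$. Define
$$t=\phi^2-\psi^2=rd\,\phi\psi(\phi+\psi),\qquad\rho=\phi^3+\psi^3/\sqrt2 .$$
Equation (1) becomes
$$g=(1+o(1))\,t/2+\phi^2g_{\mathsf s}+\psi^2g_{\mathsf x}.\tag{9}$$

Since $\phi(\phi+\psi)\ge1$, we have $t\ge dy$. Next use $\phi^3\ge1-\frac32\psi^2+\frac38\psi^4$ and the tangent bound $\frac38\psi^3\ge\frac12\psi-\frac29$. They give
$$1-\rho\le\psi\Big(\psi-\frac{\psi^2}{\sqrt2}+\frac29\Big)\le0.58\,\psi .$$
Substituting the lower bounds of (6) and (7) into (9),
$$g\ge0.75r-\eta+\big(0.45-0.435-o(1)\big)y-O(r/H).$$
Claim 2 follows, because $y\ge\kappa L^{-7/2}$ and $r\le L^{3/2}$.

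*Claim 3.* Let $r\le0.36$. Apply (5)–(7) at the most recent safe choice. Later visits only increase $y$, so
$$d\le1+1.8z+3\eta\le1+0.648\,\phi+3\eta\le1.66 .$$
Since $\sqrt{1-t^2}=2\phi\psi$, we also have
$$t\le\frac t{\sqrt{1-t^2}}\le\frac{rd}{\sqrt2}.\tag{10}$$
A first use of (10) gives $t\le0.423$. Hence $\phi=\sqrt{(1+t)/2}\le0.844$ and $d\le1.55$.

A second use gives $t/\sqrt{1-t^2}\le0.395$. Hence $t\le0.368$ and $\phi^2\le0.684$. As $\rho$ is increasing in $\phi^2$ on $[\frac12,1]$, we get $\rho\le0.692$. Also $t/2\le0.549r$, by (10).

Substituting the upper bounds of (6) and (7) into (9),
$$g\le(1+o(1))(0.549+1.8\cdot0.692)\,r+\eta\le1.8r+\eta.\qquad∎$$

We next show that the safe action keeps its lead until its value is accurate, and that its value never falls back.

**Lemma 6.** *Let $v$ have depth at most $kW$ and at most $k$ risky pulls in its history. After $n$ visits to $v$:*

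1. *if $n_*\le n\le n_1$, then $Q(v,\mathsf s)>Q(v,\mathsf x)$;*
2. *if $n\ge n_1$, then $Q(v,\mathsf s)\ge-o(\Delta)$.*

*Proof.* Let $v_j$ be the node reached from $v$ by $j$ safe actions. These nodes have the same belief, and hence the same $n_0$. We use only $j\le W+O(L^3)$, so (P) applies to them, and Lemma 5 applies to them and their children. In particular, $g_{\mathsf x}\le0.65$ at $v_j$ whenever $n_*/3\le n_{\mathsf x}\le n_0/4+1$.

*Keeping the lead.* Say that $v_j$ *leads until* $T$ if $n_{\mathsf x}\le n_0/4+1$ and $g_{\mathsf s}\ge-2\eta$ at all visit counts in $[n_*,T]$. By Lemma 5, it leads until $\lfloor L^3n_0\rfloor$.

Put $J=\lceil L^2\rceil$. Suppose that $v_j,\dots,v_{j+J}$ all lead until $T$, where $\lfloor L^3n_0\rfloor\le T<n_1$. We show that $v_j$ leads until $T'=\min(2T,n_1)$.

After $T$ visits to $v_j$, each of $v_{j+1},\dots,v_{j+J}$ has recorded at least
$$T-(J+1)(n_0/4+2)\ge T/2$$
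safe actions. These contribute at least $\gamma^JJT\Delta_v/4$ to $G_{\mathsf s}$.

By (P), in each of the first $T'$ simulations, the negative terms of $\Gamma$ from the first $W$ steps total $O(L\Delta)$. Later steps contribute at most $H^{-2}$ in magnitude. Thus $g_{\mathsf s}\ge\kappa L^2$ at all counts in $[T,T']$.

When $n_{\mathsf x}>n_0/4$, the risky bonus is at most $c\sqrt{4\log n_1/n_0}\le4\Delta_v$. By (2), the risky action is then not chosen. So $v_j$ leads until $T'$.

After $O(L)$ such doublings, $v_0,\dots,v_W$ all lead until $n_1$. Part 1 follows from (2), since $1-2\eta-0.65>0$.

*Keeping the value.* Put $T_j=n_1/2-jn_0$, which is at least $n_1/4$ for $j\le W$. Let $\omega_j\ge0$ be the least number such that the mean return from $v_j$ is at least $-\omega_j$ at every visit count $n\ge T_j$. Clearly $\omega_W\le H$.

Let $j<W$, and suppose that $v_j$ has $n\ge T_j$ visits. Then $v_{j+1}$ has at least $T_{j+1}$. At most one safe return at $v_j$ comes from its initial rollout, so
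$$Q(v_j,\mathsf s)\ge-q,\qquad q:=\gamma\omega_{j+1}+4H/n_1 .$$

If no risky choice was made at a count of at least $T_j$, then $n_{\mathsf x}\le n_0$, and the risky returns sum to at least $-Hn_0$. Otherwise, compare the indices at the last risky choice. This shows that the risky returns sum to at least $-n_{\mathsf x}q-c\sqrt{n\log n}-H$.

In both cases, the mean return from $v_j$ is at least
$$-q-c\sqrt{\log n/n}-Hn_0/n .$$
Since $n\ge n_1/4$ and $n_0\le c^4$, this gives $\omega_j\le\gamma\omega_{j+1}+O(\sqrt L/c^3)$. Therefore
$$\omega_1\le\gamma^{W-1}H+O(H\sqrt L/c^3)=O(\sqrt L/H^2)=o(\Delta),$$
which proves part 2. ∎

Define $S_0=n_1$ and $S_i=\lfloor\exp(S_{i-1}/c^6)\rfloor$. By induction, $S_i\ge c^6\,\mathrm{tow}_i(H)$. For $0\le i\le k$, call a node *$i$-shallow* if it has depth at most $(k-i)W$ and at most $k-i$ risky pulls in its history.

**Lemma 7.** *Let $v$ be $i$-shallow. Each of its first $S_i$ simulations makes at most $B+i$ in-tree risky pulls in its first $W$ steps. If $i\ge1$, then $Q(v,\mathsf x)\le-\Delta_v+o(\Delta)$ at all visit counts in $[n_*,S_i]$.*

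*Proof.* The case $i=0$ is (P). Let $i\ge1$, and let $u$ be reached from $v$ by fewer than $W$ safe actions. The risky children of $u$ are $(i-1)$-shallow.

While $n_{\mathsf x}\le S_{i-1}$ at $u$, the induction hypothesis applies to those children. In the first $W$ steps of a risky simulation from $u$, the in-tree history then contains at most $k+B<m$ risky pulls, counted from the root. So every belief that enters $\Gamma'$ during these steps has positive deficit, and
$$\Gamma'\le-\Delta_u+\gamma^WH .$$
By (E1), it follows that
$$Q(u,\mathsf x)\le-\Delta_u+o(\Delta)\qquad\text{whenever }n_*/3\le n_{\mathsf x}\le S_{i-1}.\tag{11}$$

Suppose that $n_{\mathsf x}=S_{i-1}$ and $N_u\le S_i$. Then $N_u\ge n_1$, so $Q(u,\mathsf s)\ge-o(\Delta)$ by Lemma 6. The risky bonus is at most
$$c\sqrt{\log S_i/S_{i-1}}\le c^{-2}=o(\Delta).$$
By (11), the risky action is not chosen. Hence $n_{\mathsf x}\le S_{i-1}$ throughout the first $S_i$ visits to $u$.

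If a simulation from $v$ makes an in-tree risky pull in its first $W$ steps, the first one occurs at such a node $u$. By the induction hypothesis, at most $B+i-1$ more follow in those steps. The second assertion is (11) with $u=v$. ∎

*Proof of Theorem 1.* There are three ranges of budgets.

- If $(H/\Delta)^2\le N\le n_*$, the tree is balanced, and by (E2) each child of the root has at least $H$ visits. By (E3) and (2), $Q(\mathsf s)-Q(\mathsf x)\ge(1-2\eta-o(1))\Delta>0$.
- If $n_*\le N\le n_1$, apply part 1 of Lemma 6.
- If $n_1\le N\le S_k$, note that the root is $k$-shallow. Lemmas 6 and 7 give $Q(\mathsf s)\ge-o(\Delta)$ and $Q(\mathsf x)\le-\Delta+o(\Delta)$.

This proves the statement about BAMCP.

For Bayes-optimality, consider the policy that pulls the risky arm $M$ times and then commits to the arm with the larger posterior mean. Let $\mu'$ be the posterior mean of $p$ after those pulls. Since $M\to\infty$ and $\mu\to\frac12$, the variable $\sqrt M(\mu'-\mu)$ converges in law to $\mathcal N(0,\frac18)$. As $\Delta\le1/\sqrt M$, we have $\mu'\ge\frac12+1/\sqrt M$ with probability at least $\kappa$.

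The centred value of this policy is therefore at least $-\sqrt M+\kappa\gamma^MH/\sqrt M$. When $M/H$ is below a suitable constant, the optimal centred value thus satisfies $V^*\ge\kappa H/\sqrt M$. The safe action leaves the belief unchanged, so its value is $\gamma V^*<V^*$. ∎

## Proof of Theorem 2

Put $b=\lceil L^{12}\rceil+4k$, so that $b\le\sqrt H/2$. Generate the real outcomes of the risky arm in advance. Let $\mathcal E$ be the event that

- $p\in[\frac12+\frac1b,\frac12+\frac2b]$, and
- among the first $b^2$ outcomes, failures outnumber successes by some $m\in[b,2b]$.

For such $p$, this excess has mean in $[-4b,-2b]$ and standard deviation $(1+o(1))b$. By Berry–Esseen, $\Pr(\mathcal E)\ge\kappa/b$.

On $\mathcal E$, the belief after $b^2$ pulls has strength $b^2+2$ and satisfies the hypotheses of Theorem 1, with $\Delta\ge1/(3b)$. The budget also satisfies $N\ge9b^2H^2$. If $k\le L^{12}$, this follows from $N\ge H^2L^{25}$. Otherwise it follows from $N>2^H$.

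Each search at this belief therefore returns the risky action with probability at most $e^{-b}$. Given $\mathcal E$, with probability at least $1-He^{-b}\ge\frac12$, the agent makes at most $b^2\le H/4$ risky pulls in its first $\lfloor H\rfloor$ steps. Each of the other steps costs at least $\kappa/b$ in discounted regret.

Given $p$, the expected regret of every action is nonnegative. Hence $\mathrm{Reg}\ge\kappa H/b^2$. ∎

## Proof of Theorem 3

Consider a search from any belief with $\alpha,\beta\ge1$. The two $Q$-values at a node differ by at most $H$. So if $a$ is chosen when $n_a>n_b\ge1$, then
$$1-\sqrt{n_b/n_a}\le H\sqrt N/c\le L^{-3}.$$
The tree is therefore always balanced.

Let $\Lambda=\Delta+G_{\mathsf s}/n_{\mathsf s}-G_{\mathsf x}/n_{\mathsf x}$ at the root. With probability at least $1-H^{-5}$,
$$|\Lambda-\Delta|\le|\Delta|/2+CL^2/M.\tag{12}$$
For $M\ge M_{1/8}$, this follows from Lemma 2 with $\eta=1/8$, applied to the three children at all counts in $[H,N]$. A child with fewer than $H$ visits contributes only $O(HL(|\Delta|+L/M))$ to $G_a$, which is negligible after division by $n_a$. For $M<M_{1/8}$, the depth bound alone gives (12).

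We establish two properties of the search.

**(A)** *If $|\Delta|\ge L^4/\sqrt{\min(M,H)}$, it returns the arm with the larger posterior mean with probability at least $1-H^{-4}$.*

By Lemma 1 and a union bound over counts, the noise in (2) is $O(L^{7/2}/\sqrt{\min(M,H)})$ with probability at least $1-H^{-5}$. Together with (12), this proves (A).

**(B)** *If $M\le H/L^4$ and $\Delta\le3\sqrt{L/M}$, it returns the risky arm with probability at least $1/3$.*

By (A), we may assume $|\Delta|<L^4/\sqrt M$. The posterior variance is
$$\sigma^2=\frac{1/4-\Delta^2}{M+1}\ge\frac1{3M^2}.$$
Put $\nu=L^3\sigma$. Then
$$\max(\Delta,0)+L^2/M+L^{7/2}/\sqrt H=o(\nu).\tag{13}$$
The middle term is covered by the lower bound on $\sigma$. For the other two, there are three cases.

- If $|\Delta|\le\frac14$, then $\nu\ge\kappa L^3/\sqrt M\ge\kappa L^5/\sqrt H$.
- If $\Delta>\frac14$, then $M=O(L)$, so $\nu\ge\kappa L^2$.
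- If $\Delta<-\frac14$, then $M=O(L^8)$, so $\nu\ge\kappa L^{-5}$.

Now generate the search using root samples $p_i$. Let $U$ and $h\in[H/2,H]$ be the root values of $U_v$ and $h_v$, and write
$$R_i-U-\Gamma_i=\tfrac h2(p_i-\mu)+\xi_i .$$
Given the earlier simulations and the root action, $\xi_i$ is centred. The first $O(L)$ steps contribute $O(L)$ to it. The remaining steps are uniform rollout steps, whose contributions are independent and centred given $p_i$. Thus $\xi_i$ is sub-Gaussian with variance proxy $O(H)$. With probability $1-o(1)$, its average over the simulations of either root action is $O(\sqrt{HL/N})=O(L^{7/2}/\sqrt H)$.

Let $\bar p_a$ be the mean of the root samples used with action $a$. By (2), (12) and (13), with probability $1-o(1)$,
$$Q(\mathsf x)-Q(\mathsf s)\ge\tfrac h2(\bar p_{\mathsf x}-\bar p_{\mathsf s})-o(\nu).$$

The root action is selected without reference to the current sample. So the samples used with the two actions can be read from two independent i.i.d. sequences. Both counts are $(1+o(1))N/2$. By Kolmogorov's maximal inequality, replacing them by $\lfloor N/2\rfloor$ changes the right side by $o(\nu)$ in probability.

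After this replacement, the leading term is centred with standard deviation $\Theta(\nu)$. It is asymptotically normal, since the Berry–Esseen error is $O(1/(\sigma\sqrt N))=O(1/L)$. The risky arm is therefore returned with probability at least $\frac12-o(1)$. This proves (B).

*Regret.* Steps after time $H^2$ contribute $o(1)$. Fix $p$, generate the real outcomes in advance, and put $\delta=|p-\frac12|$. By Hoeffding's inequality, with probability at least $1-H^{-2}$, every belief reached within $H^2$ pulls satisfies $|\mu-p|\le3\sqrt{L/M}$. We condition on this event, at a cost of $o(1)$.

Values of $p$ with $\delta<2L^6/\sqrt H$ have prior probability $O(L^6/\sqrt H)$ and regret at most $\delta H$. They contribute $O(L^{12})$.

For larger $\delta$, put $M^\dagger=4L^8/\delta^2\le H/L^4$. Once $M\ge M^\dagger$, the posterior mean is on the correct side of $\frac12$ by at least $\delta/2$. By (A), the remaining steps then contribute $o(1)$.

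Consider the steps before that point. If $p<\frac12$, at most $M^\dagger$ risky pulls occur. If $p>\frac12$, (B) applies at every step, so the expected number of safe steps is at most $3M^\dagger$. In either case, the regret is $O(L^8/\delta)$, which integrates to $O(L^9)$ over the prior. The total is $O(L^{12})$. ∎
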